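# Minimax Rate Analysis of Simultaneous Distributed Stochastic Approximation for Chains of Misspecified Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents must solve $m$ strongly convex stochastic problems, each depending on the unknown solution of the previous one. The case $m=2$ is distributed misspecified optimization. Simultaneous schemes are preferred for such problems because they do not wait for learning to finish, and we determine what this is worth. Suppose that each solution is a 1-Lipschitz function of its parameter. Let $\sigma^2$ be the noise variance, $H$ the second-order smoothness constant, and $D$ the network diameter. Once $k$ exceeds $\widetilde{\mathcal O}(mD)$, the dimension-free minimax mean-squared error after $k$ iterations has order

$$\frac{m\sigma^2}{nk}+\min\Big\{\frac{m^2\sigma^2}{nk},\ \frac{H\sigma^3m^{5/2}}{(nk)^{3/2}}\Big\},$$

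up to a logarithmic factor in the last expression. The best sequential error has order $m^2\sigma^2/(nk)$. Thus, with Lipschitz gradients alone, simultaneity gains at most an absolute constant, however long the chain. With second-order smoothness it gains the full factor $m$, after an optimal transient time $\widetilde\Theta(mD)+\Theta(H^2\sigma^2m^3/n)$. The lower bounds hold for all randomized algorithms. The upper bound comes from a recursive correction method that trades curvature for noise.

## 1. Introduction

In misspecified optimization, the objective contains a parameter that solves a separate learning problem. One can learn first and optimize afterwards, or run both processes together. A principal argument for the second approach is that it avoids waiting [1–3]. Yang and Lei [1] develop it over networks through their coupled distributed stochastic approximation (CDSA) algorithm. They ask how the network affects the error and how long the dominant rate takes to appear.

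With two problems, the benefit of not waiting cannot be seen in a minimax rate, since giving half of the time to each problem costs only a constant. The question becomes substantial when the learning problem is itself misspecified, and so on through $m$ levels. This paper answers it by comparing the best simultaneous algorithm with the best sequential one at every depth.

### 1.1. Problem Formulation

Let $n\ge2$ agents form a connected undirected graph of diameter $D$, and let $m\ge2$. Agent $i$ holds functions $f_{ij}:\mathbb R^d\times\mathbb R^d\to\mathbb R$ for $1\le j\le m$. Put $f_j=\frac1n\sum_i f_{ij}$ and

$$T_j(\theta)=\arg\min_x f_j(x,\theta),\qquad x_0^*=0,\qquad x_j^*=T_j(x_{j-1}^*).\tag{1}$$

The goal is to compute $x_m^*$. For $m=2$, $f_1(\cdot,0)$ is the learning objective and $f_2$ is the computational objective of [1].

In one **iteration**, each agent chooses at most one point $(x,\theta)$ per level and receives a stochastic gradient in $x$ at each chosen point. It then sends one vector per level to each neighbor. Agents know the graph, the horizon $k$ and the problem constants, and may share random bits. After $k$ iterations, agent $i$ outputs $\hat x_i$. Define

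$$\mathcal R_k=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \frac1n\sum_{i=1}^n\mathbb E\|\hat x_i-x_m^*\|^2,$$

where instances satisfy the assumptions of Section 2.2.

An algorithm is **sequential** if each agent queries at most one level per iteration. Any order of levels, and any number of returns to earlier levels, is allowed. The corresponding risk is $\mathcal R_k^{\rm seq}$.

### 1.2. Prior Work

*Coupled learning and optimization.* Centralized simultaneous schemes are analyzed in [2, 3], and a distributed scheme in [4]. The closest work is [1], which adapts the transient-time analysis of [5] to two coupled problems. Stochastic approximation with several coupled sequences is studied in [6, 7]. These works bound the errors of particular methods and do not identify the optimal dependence on depth.

*Optimal stochastic approximation.* For a fixed smooth instance, averaging [8] applied to the stacked optimality conditions gives asymptotic variance at most $m\sigma^2/(nk)$. That limiting order is therefore classical. Nonasymptotic instance-dependent bounds for fixed-point equations appear in [9], and near-optimal decentralized methods for a single convex problem in [10]. Our concern is the best error any algorithm can achieve before the limit is reached.

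*Techniques used here.* Alternating cheap serial passes with accurate parallel evaluations is the idea of defect correction and the parareal method [11, 12]. We also use growing batches [13], median selection [14], and randomized debiasing [15, 16]. The lower bounds build on hidden directions [14], oracles that rarely reveal a coordinate [17], and the placement of information at distant agents [18]. The revelation process in our construction resembles a series of queues [19].

### 1.3. Gaps and Motivation

Independent errors at $m$ levels suggest a mean-squared error of $m\sigma^2/(nk)$. A sequential method gives each level only $k/m$ iterations, which loses a further factor $m$. A simultaneous method samples every level throughout, but most of its samples are taken at an outdated parameter.

Three questions follow. Can those samples recover the lost factor? What regularity and how many iterations are needed? Does CDSA recover it?

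### 1.4. Outline and Contributions

Write

$$N=nk,\qquad \Lambda=H\sigma m^{3/2}/\sqrt N .$$

Table 1 summarizes the results for horizons beyond the network delay.

| Regime | Best sequential error | Best simultaneous error |
|---|---|---|
| $N\le H^2\sigma^2m$, including $H=\infty$ | $\Theta(m^2\sigma^2/N)$ | $\Theta(m^2\sigma^2/N)$ |
| $H^2\sigma^2m\le N\le H^2\sigma^2m^3$ | $\Theta(m^2\sigma^2/N)$ | $\widetilde\Theta(H\sigma^3m^{5/2}/N^{3/2})$ |
| $N\ge H^2\sigma^2m^3$ | $\Theta(m^2\sigma^2/N)$ | $\Theta(m\sigma^2/N)$ |

*Table 1. Minimax mean-squared errors.*

(1) We give an algorithm attaining these rates (Theorem 4.1).

(2) We prove matching lower bounds (Theorem 4.2). In the first regime, using $m$ times as many gradients per iteration improves the worst-case error by only a constant.

(3) We determine the optimal transient time up to logarithms in its network term (Theorem 4.3). We also show that CDSA with its usual stepsizes misses the optimal dominant rate by a factor of order at least $\sqrt m$.

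Section 2 presents the algorithm and assumptions, and Section 3 the auxiliary results. The main theorems are in Section 4. Section 5 gives examples and Section 6 concludes.

**Notation.** Norms are Euclidean, and *nonexpansive* means 1-Lipschitz. The letters $c,C$ denote positive absolute constants.

Fix a smooth $\eta$ with $0\le\eta'\le1$, $\eta(t)=t$ on $[0,1]$, and $\eta$ constant on $[2,\infty)$. Define $\Pi_\rho\theta=\rho\,\eta(\|\theta\|/\rho)\,\theta/\|\theta\|$. This map fixes the ball of radius $\rho$ and takes values in the ball of radius $2\rho$. Direct differentiation shows that it is nonexpansive and that $\|\mathrm D^2\Pi_\rho\|\le C/\rho$ in every dimension.

## 2. Algorithm and Assumptions

### 2.1. Algorithm Set Up

The method has three layers. It uses the constants $\kappa,R,H,\sigma$ specified in Section 2.2.

The first layer evaluates the maps $\bar T_j=T_j\circ\Pi_R$ in parallel. All agents hold identical copies of its inputs and outputs.

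> **Algorithm 1: evaluation at inputs $(\theta_j)$ with accuracy $s\le R$.**
>
> Set $\gamma=1/\kappa$, $t_*=\lceil4\kappa\log(4R/s)\rceil$, $w_t=s^2(1-\gamma/2)^{t-t_*}$ and $z_j(0)=0$. For $t=0,\dots,t_*-1$, do the following at all requested levels.
>
> 1. Each agent averages $\lceil2\gamma\sigma^2/(nw_t)\rceil$ stochastic gradients at $(z_j(t),\Pi_R\theta_j)$.
> 2. The network computes the exact mean $\bar g_j$ of these averages along a breadth-first tree.
> 3. Set $z_j(t+1)=z_j(t)-\gamma\bar g_j$.
>
> Return $y_j=z_j(t_*)$.

The second layer works with an abstract version of this routine.

**Definition.** A **$\Gamma$-chain** consists of differentiable nonexpansive maps $S_1,\dots,S_\ell$ satisfying

$$\|S_j(\theta+w)-S_j(\theta)-\mathrm DS_j(\theta)w\|\le\Gamma\|w\|^2,\tag{2}$$

together with a routine called a **sweep**. Given inputs $(\theta_j)$ and a tolerance $u\in(0,1]$, a sweep returns vectors $y_j$. Conditionally on the past, these are independent and satisfy

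$$\mathbb E\|y_j-S_j(\theta_j)\|^2\le u^2/\Gamma^2,\qquad \|\mathbb Ey_j-S_j(\theta_j)\|\le u^2/\Gamma.\tag{3}$$

The **work** of the sweep is $u^{-2}$.

Let $a_0=2^{-60}$. No attempt is made to optimize constants. The next routine approximates the trajectory $x_j=S_j(x_{j-1})$ when $\ell$ is a power of two.

> **Algorithm 2: $\mathrm{Solve}(S,x_0,a)$, for $0<a\le a_0$.**
>
> If $\ell=1$, return one sweep at $x_0$ with tolerance $a$.
>
> Otherwise let $r$ be the smaller of $\ell$ and the power of two in $[a^{-1/5},2a^{-1/5})$. A *pass* cuts a chain into $r$ equal consecutive pieces and applies Solve to them in order, with parameter $a^{3/4}/r^2$. The first piece starts at $x_0$, and each later piece starts at the preceding computed endpoint.
>
> 1. Make three independent passes over $S$. Keep a member $(q_j)$ of a closest pair of outputs, in the distance $\max_j\|q_j-q_j'\|$. Put $q_0=x_0$.
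> 2. Sweep $S$ at the inputs $(q_{j-1})$ with tolerance $a/(6\ell^{3/2})$, obtaining $(y_j)$.
> 3. With $\lambda=a^{-3/8}$, return one pass over the *dilated chain*
>
> $$\widetilde S_j(\theta)=(1-\lambda^{-1})y_j+\lambda^{-1}S_j\big(q_{j-1}+\lambda(\theta-q_{j-1})\big).\tag{4}$$

Dilation divides the noise by $\lambda$ and multiplies the curvature by $\lambda$. It allows the accurate values $y_j$, measured at outdated inputs, to be carried cheaply through the chain.

The third layer joins blocks while preventing their biases from accumulating.

> **Algorithm 3: a chain of length $m$ in $M=2^J$ blocks, $J\ge1$.**
>
> For a block and its input, let $Y^{(i)}$ denote a member of a closest pair among the endpoints of three independent runs of Solve with parameter $a_02^{-i/2}$.
>
> Draw independent $I_1,\dots,I_M$ with $\mathbb P(I_\nu=i)=2^{-i}$ for $i\ge1$. Process the blocks in order, starting from $0$. Using fresh runs, block $\nu$ outputs
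>
> $$Y=Y^{(0)}+\mathbf 1_{\{I_\nu\le J\}}2^{I_\nu}\big(Y^{(I_\nu)}-Y^{(I_\nu-1)}\big).\tag{5}$$
>
> If the initial draw has $\sum_\nu2^{I_\nu}\mathbf 1_{\{I_\nu\le J\}}>3JM$, every block outputs only $Y^{(0)}$ instead.

### 2.2. Assumptions

Write $G_j=\nabla_xf_j$.

**Assumption 1 (Function properties).** For every $j$:

(i) $f_j(\cdot,\theta)$ is 1-strongly convex and has a $\kappa$-Lipschitz gradient.

(ii) $\|G_j(x,\theta)-G_j(x,\theta')\|\le\|\theta-\theta'\|$.

(iii) $\|x_j^*\|\le R$.

(iv) For a given $H\in(0,\infty)$, $G_j$ is differentiable and
$$\|G_j(z+w)-G_j(z)-\mathrm DG_j(z)w\|\le H\|w\|^2\qquad(z,w\in\mathbb R^{2d}).$$

The value $H=\infty$ means that (iv) is dropped.

**Assumption 2 (First and second moments).** Agent $i$'s oracle at level $j$ is unbiased for $\nabla_xf_{ij}$, with mean-squared error at most $\sigma^2$. Different queries use independent random seeds.

The modulus in (i) is a normalization. Condition (ii) makes $T_j$ nonexpansive. This is the critical case in which errors cannot be amplified but need not be damped, and every chain of proximal problems belongs to it.

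Assumption 1 concerns only network averages, so heterogeneity is unrestricted. We assume $R\ge m\sigma$ throughout, so that knowledge of the initial ball does not by itself give the desired accuracy.

## 3. Auxiliary Results

### 3.1. Preliminary Bound

The first lemma converts sweeps into network iterations. Its proof is in Appendix A.

**Lemma 3.1.** Algorithm 1 takes at most

$$\frac{4\sigma^2}{ns^2}+C\kappa D\log\frac{4R}{s}\tag{6}$$

iterations. Its outputs are conditionally independent, and for every $\theta'$,

$$\mathbb E\|y_j-\bar T_j(\theta')\|^2\le\|\theta_j-\theta'\|^2+s^2.\tag{7}$$

If $1/R\le H<\infty$, then $(\bar T_j)$ is a $\Gamma$-chain with $\Gamma=C_1H$, for an absolute constant $C_1\ge2$. A sweep with tolerance $u$ is Algorithm 1 with $s=u/\Gamma$.

### 3.2. Supporting Lemmas

**Lemma 3.2 (Dilation).** Let $S$ be a $\Gamma$-chain and $\lambda\ge1$. For fixed $(q_j)$ and $(y_j)$, formula (4) defines a $\lambda\Gamma$-chain. One sweep of it requires one sweep of $S$ with the same tolerance.

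*Proof.* Each $\widetilde S_j$ is nonexpansive, and its Taylor remainder is at most $\lambda^{-1}\Gamma\|\lambda w\|^2$. Substituting a sweep of $S$ into (4) divides its error by $\lambda$. This gives (3) with $\lambda\Gamma$ in place of $\Gamma$. ∎

**Lemma 3.3 (Selection).** Suppose three independent random points in a metric space each have expected distance at most $\epsilon$ from a fixed point. Then a member of a closest pair has expected squared distance at most $27\epsilon^2$ from that point.

*Proof.* Let the three distances be $X_1,X_2,X_3$, with median $X$. A closest pair is at most $2X$ apart, and one of its members has distance at most $X$. Both members therefore have distance at most $3X$. Finally, $X^2\le X_1X_2+X_1X_3+X_2X_3$, whose expectation is at most $3\epsilon^2$. ∎

Call a procedure an **$(\ell,a)$-solver** if, for every $\Gamma$, every $\Gamma$-chain of length $\ell$ and every $x_0$, its output satisfies

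$$\mathbb E\max_j\|\hat x_j-x_j\|\le \frac a{\Gamma\ell}.$$

**Lemma 3.4 (Correction).** If a pass is an $(\ell,a^{3/4})$-solver and $a\le a_0$, then Steps 1–3 of Algorithm 2 form an $(\ell,a)$-solver.

*Proof.* Put $\bar a=a^{3/4}$ and $u=a/(6\ell^{3/2})$, so that $\lambda=\bar a^{-1/2}$. By Lemma 3.3, the error $\epsilon=\max_j\|q_j-x_j\|$ satisfies

$$\mathbb E\epsilon^2\le27\bar a^2/(\Gamma\ell)^2 .$$

Let $S_j^\circ$ be (4) with $y_j$ replaced by $S_j(q_{j-1})$. Let $x^\circ$ and $\tilde x$ be the exact trajectories of $S^\circ$ and $\widetilde S$ from $x_0$.

Expand $S_j^\circ$ and $S_j$ at $q_{j-1}$. Their constant and linear terms agree, so (2) gives

$$\|S_j^\circ(x_{j-1})-S_j(x_{j-1})\|\le(\lambda+1)\Gamma\epsilon^2 .$$

By nonexpansiveness,

$$\max_j\|x_j^\circ-x_j\|\le\ell(\lambda+1)\Gamma\epsilon^2.\tag{8}$$

Now condition on $q$. By (3), $\widetilde S_j=S_j^\circ+\xi_j+\beta_j$. Here $\|\beta_j\|\le u^2/\Gamma$, and the $\xi_j$ are independent and centered, with $\mathbb E\|\xi_j\|^2\le u^2/\Gamma^2$.

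Define $z_0=x_0$ and $z_j=S_j^\circ(z_{j-1})+\xi_j$. Then $\|\tilde x_j-z_j\|\le\ell u^2/\Gamma$. Moreover,

$$\|z_j-x_j^\circ\|^2+(\ell-j)u^2/\Gamma^2$$

is a nonnegative supermartingale. The maximal inequality gives $\mathbb P(\max_j\|z_j-x_j^\circ\|\ge t)\le\ell u^2/(\Gamma t)^2$. Integrating this tail,

$$\mathbb E\max_j\|\tilde x_j-x_j^\circ\|\le(2\sqrt\ell\,u+\ell u^2)/\Gamma.\tag{9}$$

By Lemma 3.2, the last pass approximates $\tilde x$ with expected error at most $\bar a/(\lambda\Gamma\ell)$. Add this to (8) and (9), and multiply by $\Gamma\ell$. The result is at most

$$27(\lambda+1)\bar a^2+\frac{\bar a}\lambda+2\ell^{3/2}u+\ell^2u^2\le55a^{9/8}+\frac a3+\frac{a^2}{36}\le a,$$

because $a^{1/8}<1/180$. ∎

The lower bound uses a rotation whose displacement is bounded on the whole plane. It is constructed in Appendix B.

**Lemma 3.5 (Localized rotation).** For $0<\omega\le1$ there is a smooth nonexpansive $\psi:\mathbb R^2\to\mathbb R^2$ that equals rotation by $\omega$ on the unit disc and satisfies

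$$\|\psi(w)-w\|\le C\omega\min\{1,\|w\|\},\qquad\|\mathrm D^2\psi\|\le C\omega .$$

### 3.3. Uniform Bound

The cost of the recursion is dominated by its outermost correction.

**Lemma 3.6.** Algorithm 2 is an $(\ell,a)$-solver. It has total work at most $48\ell^3/a^2$ and uses at most $C\ell\log^{10}(2\ell)$ sweeps.

*Proof.* We prove correctness and the work bound by induction on $\ell$. Both follow from (3) when $\ell=1$.

For $\ell>1$, each piece of a pass has expected error at most $a^{3/4}/(r\Gamma\ell)$, relative to the exact trajectory from its computed input. By nonexpansiveness, these $r$ errors at most add. A pass is thus an $(\ell,a^{3/4})$-solver, and Lemma 3.4 applies.

There are $4r$ recursive calls and one further sweep. Their total work is at most

$$\frac{36\ell^3}{a^2}+4r\cdot\frac{48(\ell/r)^3r^4}{a^{3/2}}=\big(36+48\cdot4r^2\sqrt a\big)\frac{\ell^3}{a^2}\le\frac{48\ell^3}{a^2},$$

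since $4r^2\sqrt a\le16a^{1/10}\le1/4$.

It remains to count sweeps. Unless $r=\ell$, the parameter of the recursive calls is at most $a^{1.15}$. Hence, at depth $i$, either the next pieces have length one or $r\ge2^{12\cdot1.15^i}$. The total depth is therefore at most $2+\log_{1.15}\log_2(2\ell)$. At depth $i$ there are at most $4^i\ell$ calls, each making one sweep of its own. Since $\log4/\log1.15<10$, the claim follows. ∎

## 4. Main Results

Assumptions 1 and 2 are in force throughout this section.

### 4.1. Sublinear Convergence

**Theorem 4.1.** Suppose that

$$k\ge C\kappa Dm\log^{10}(2m)\log(4RN/\sigma).\tag{10}$$

Then

$$\mathcal R_k^{\rm seq}\le\frac{8m^2\sigma^2}N,\qquad
\mathcal R_k\le C\frac{m\sigma^2}N\min\big\{m,\ (1+\Lambda)\log^{5/2}(2+\Lambda)\big\}.$$

*Proof.* **The sequential bound.** Apply Algorithm 1 to one level at a time with $s^2=8m\sigma^2/N$, using each output as the next input. By (6) and (10), this takes at most $k$ iterations. Applying (7) with $\theta'=x_{j-1}^*$ at each level bounds the final error by $ms^2$. This also settles the case $H=\infty$.

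Now let $H<\infty$. Increasing $H$ enlarges the class of instances, so we may assume $\Lambda\ge1$. Then $1/H\le\sigma m^{3/2}/\sqrt N\le R$, and Lemma 3.1 provides a $\Gamma$-chain. By appending identity maps, which can be evaluated exactly, we may assume that $m$ is a power of two. This affects only constants.

Let $M=2^J$ be the least power of two above $C_2\Lambda\sqrt{\log(2+\Lambda)}$, where $C_2$ is a large absolute constant. If $M>m$, the sequential bound already suffices. Otherwise run Algorithm 3, and put $\ell=m/M$ and $v=(\Gamma\ell)^{-2}$.

**Error of Algorithm 3.** Fix a block with exact map $\Phi$ and input $\theta$. Lemmas 3.3 and 3.6 give

$$\mathbb E\|Y^{(i)}-\Phi(\theta)\|^2\le2^{-i}v .$$

First consider the scheme that always uses (5). Its expectation telescopes to $\mathbb EY^{(J)}$. Therefore

$$\|\mathbb EY-\Phi(\theta)\|\le\sqrt{v/M},\qquad
\mathbb E\|Y-\Phi(\theta)\|^2\le2v+2\sum_{i=1}^J2^i\cdot6\cdot2^{-i}v\le14Jv .$$

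Let $\epsilon_\nu$ be the root-mean-squared error after block $\nu$. The conditional bias–variance decomposition and nonexpansiveness give

$$\epsilon_\nu^2\le\big(\epsilon_{\nu-1}+\sqrt{v/M}\big)^2+14Jv .$$

By induction, $\epsilon_\nu\le\nu\sqrt{v/M}+\sqrt{14\nu Jv}$. Thus $\epsilon_M^2\le30JMv$.

Next consider the exceptional draw. The variables $Z_\nu=2^{I_\nu}\mathbf 1_{\{I_\nu\le J\}}$ lie in $[0,M]$ and have mean $J$. Hence $\mathbb E\exp(Z_\nu/M)\le1+2J/M$, and

$$\mathbb P\Big(\sum_\nu Z_\nu>3JM\Big)\le e^{-J}\le1/M .$$

This event is independent of the oracle noise. Conditionally on it, the algorithm has mean-squared error at most $M^2v$. The overall error is therefore at most

$$31JMv\le\frac{CJM^3}{H^2m^2}=C\frac{m\sigma^2}N\,\frac{JM^3}{\Lambda^2}\le C\frac{m\sigma^2}N\Lambda\log^{5/2}(2+\Lambda).$$

**Running time.** For every draw, the total work is at most $CJM\ell^3$. The first terms in (6) thus sum to at most

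$$\frac{CH^2\sigma^2}{n}JM\ell^3=Ck\frac{\Lambda^2J}{M^2}\le Ck\frac{\log C_2}{C_2^2}\le\frac k2,$$

provided $C_2$ is large enough. In particular, every sweep has $s\ge\sigma/\sqrt N$. There are at most $Cm\log^{10}(2m)$ sweeps, so by (10) the second terms in (6) also sum to at most $k/2$. ∎

### 4.2. Rate Estimate

**Theorem 4.2.** For every graph and every $k\ge1$:

(a) $\mathcal R_k^{\rm seq}\ge m^2\sigma^2/(16N)$.

(b) $\mathcal R_k\ge c\,\dfrac{m\sigma^2}N\min\{m,1+\Lambda\}$.

(c) If $k\le(m-1)D$, then $\mathcal R_k\ge cR^2$.

Parts (a) and (b) hold even for identical agents that share all information after every iteration. All three parts hold with $\kappa=1$ and unlimited message sizes.

*Proof.* Part (c) is proved in Appendix C.

**Step 1: translations.** Take $d=1$ and $f_{ij}(x,\theta)=\frac12(x-\theta-a)^2$, with Gaussian gradient noise of variance $\sigma^2$. Then $x_m^*=ma$.

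Suppose that an algorithm makes at most $Q$ queries, and compare $a=\pm\sigma/(2\sqrt Q)$. The Kullback–Leibler divergence between the two transcripts is at most $1/2$. By Pinsker's inequality, so is their total variation distance. Under a uniform choice of sign, each output has the wrong sign with probability at least $1/4$. The risk is therefore at least $m^2\sigma^2/(16Q)$.

Taking $Q=N$ proves (a). Taking $Q=mN$ gives

$$\mathcal R_k\ge m\sigma^2/(16N).\tag{11}$$

**Step 2: the hard chain.** The chain will carry $M$ small packets through $M$ successive hidden locations. The oracle will slow the discovery of whichever packets are at the back of the queue.

For a large constant $C_3$, put

$$\ell=\max\{2,\lceil C_3m/\Lambda\rceil\},\qquad M=\lfloor m/\ell\rfloor .$$

If $M<16$, then $\min\{m,\Lambda\}\le C$ and (11) proves (b). Assume $M\ge16$. Then $M\ell\ge m/2$ and $M\ge c\min\{m,\Lambda\}$. With a small constant $c_1$, chosen before $C_3$, set

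$$p=\frac M{60N\ell},\qquad b^2=c_1\sigma^2\ell^2p\in\Big[\frac{c_1m\sigma^2}{120N},\frac{c_1m\sigma^2}{60N}\Big].$$

Split the coordinates into groups of size $d'$, indexed by $0\le\nu\le M$ and $1\le g\le M$. Independently in each group, choose a uniformly random basis vector $\mathbf e_{\nu,g}$. Put $v_\nu=b\sum_g\mathbf e_{\nu,g}$.

Take $\psi$ from Lemma 3.5 with $\omega=\pi/(2\ell)$. For $\nu\ge1$, let $w$ be the component of $\theta$ in the oriented plane $(\mathbf e_{\nu-1,g},\mathbf e_{\nu,g})$, and define

$$\Delta_{\nu,g}(\theta)=b\psi(w/b)-w,\qquad\Psi_\nu(\theta)=\theta+\sum_g\Delta_{\nu,g}(\theta).$$

For fixed $\nu$ these planes are orthogonal. Hence $\Psi_\nu$ is nonexpansive and $\|\mathrm D^2\Psi_\nu\|\le C/(\ell b)$.

*Stage* $\nu$ consists of the levels $(\nu-1)\ell<j\le\nu\ell$. On this stage let $T_j=\Psi_\nu\circ\Pi_\rho$, where $\rho=R+C_3/H$. At level 1, replace the argument by the constant $v_0$. Let any remaining levels be identity maps with exact oracles. Finally, put

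$$f_{ij}(x,\theta)=\tfrac12\|x-T_j(\theta)\|^2 .$$

We have $\|v_\nu\|=b\sqrt M\le m\sigma\le R$. Each stage rotates every packet through a right angle, so $x_{\nu\ell}^*=v_\nu$ and $x_m^*=v_M$. For finite $H$, we also have $\ell b\ge C_3\sqrt{c_1/120}/H$. Thus Assumption 1 holds when $C_3$ is large.

**Step 3: the oracle.** Put $\pi_r=\min\{1,p(r+1)^2\}$ for $r\ge0$, and $p'=1/(100Nm)$. Each query draws an integer $Z\ge0$ with $\mathbb P(Z\le r)=\pi_r$, and an independent Bernoulli variable $B$ with mean $p'$. Fix a small $\delta\in(0,b/2]$.

At a query $(x,\theta)$ in stage $\nu$, let $\vartheta=\Pi_\rho\theta$, with $\vartheta=v_0$ at level 1. Let $\tau$ be the largest $g$ for which

$$\max\{|\langle\vartheta,\mathbf e_{\nu-1,g}\rangle|,\ |\langle\vartheta,\mathbf e_{\nu,g}\rangle|\}>\delta,$$

or $0$ if there is none. The oracle returns

$$x-\vartheta-\sum_{g\le\tau}\frac{\mathbf 1_{\{Z\le\tau-g\}}}{\pi_{\tau-g}}\Delta_{\nu,g}(\vartheta)-\frac B{p'}\sum_{g>\tau}\Delta_{\nu,g}(\vartheta).\tag{12}$$

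This is unbiased. The vectors $\Delta_{\nu,g}(\vartheta)$ are orthogonal. Their norms are at most $Cb/\ell$, and at most $C\delta$ when $g>\tau$. The variance is consequently at most

$$\frac{Cb^2}{\ell^2}\sum_{r\ge0}\frac1{p(r+1)^2}+\frac{CM\delta^2}{p'}\le\sigma^2$$

for sufficiently small $c_1$ and $\delta$. So Assumption 2 holds.

**Step 4: the speed of revelation.** Draw all oracle seeds in advance. Let $Z_{\nu,t}$ be the minimum of the $n\ell$ variables $Z$ assigned to stage $\nu$ in iteration $t$. Set $F_0(t)=M$, and for $\nu\ge1$ define

$$F_\nu(0)=0,\qquad F_\nu(t)=\max\{F_\nu(t-1),\ F_{\nu-1}(t-1)-Z_{\nu,t}\}.$$

By induction, $F_\nu(t)\le F_{\nu-1}(t)$. Call $\mathbf e_{\nu,g}$ *exposed* at time $t$ if $g\le F_\nu(t)$, and *hidden* otherwise. Which pairs $(\nu,g)$ are exposed depends only on the seeds.

Consider the potential $W(t)=\sum_{\nu=0}^M\exp(F_\nu(t)+\nu)$. We have

$$\mathbb E\exp(1-Z_{\nu,t})\le n\ell\,p\sum_{r\ge0}e^{1-r}(r+1)^2\le15n\ell p,$$

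and

$$e^{F_\nu(t)+\nu}\le e^{F_\nu(t-1)+\nu}+e^{1-Z_{\nu,t}}\,e^{F_{\nu-1}(t-1)+\nu-1}.$$

Since the seeds of iteration $t$ are independent of earlier ones, $\mathbb EW(t)\le(1+15n\ell p)\mathbb EW(t-1)$. Also $W(0)\le3e^M$ and $15N\ell p=M/4$. Markov's inequality gives

$$\mathbb P\big(F_M(k)\ge M/2\big)\le3e^{M+M/4-3M/2}\le3e^{-4}<0.06.\tag{13}$$

**Step 5: no algorithm overtakes this process.** Define a simulated run with the same seeds and two changes to (12). Omit the last sum. When computing $\tau$ in iteration $t$, ignore the vectors hidden at time $t-1$.

In this run $\tau\le F_{\nu-1}(t-1)$. Every term that appears in an answer therefore has $g\le\tau-Z\le F_\nu(t)$, and involves only vectors exposed at time $t$. By induction, the simulated queries of iteration $t$ are functions of the seeds, the algorithm's random bits, and the vectors exposed at time $t-1$. The same holds for the outputs, with the vectors exposed at time $k$.

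Conditionally on this information, each hidden vector $\mathbf e$ is uniform in its group. For any simulated query parameter or output $\theta$, it follows that

$$\mathbb P\big(|\langle\Pi_\rho\theta,\mathbf e\rangle|>\delta\big)\le\frac{4\rho^2}{\delta^2d'}.$$

Choose $d'$ so large that the union of these finitely many events has probability at most $0.01$. The probability that some $B$ equals one is also at most $0.01$. Outside both events, induction on $t$ shows that the real and simulated runs coincide.

Together with (13), this gives the following with probability at least $0.9$. At least $M/2$ of the vectors $\mathbf e_{M,g}$ have inner product at most $b/2$ with every $\Pi_\rho\hat x_i$. Since $\Pi_\rho v_M=v_M$,

$$\|\hat x_i-v_M\|^2\ge\|\Pi_\rho\hat x_i-v_M\|^2\ge Mb^2/8 .$$

Averaging over the random basis vectors yields a fixed instance with risk at least $cMm\sigma^2/N$. Combining this with (11) proves (b). ∎

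**Remark.** Under (10), the two theorems show that the advantage $\mathcal R_k^{\rm seq}/\mathcal R_k$ has order

$$\max\Big\{1,\ \min\Big\{m,\ \frac{\sqrt{N/m}}{H\sigma}\Big\}\Big\},$$

up to a logarithmic factor in the middle regime. For $H=\infty$ it is bounded by an absolute constant.

### 4.3. Transient Time

Fix a sufficiently large absolute constant $A$. Let $K_T$ be the least integer such that $\mathcal R_k\le Am\sigma^2/(nk)$ for all $k\ge K_T$.

**Theorem 4.3.** For all $m$ larger than an absolute constant,

$$c\Big(mD+\frac{H^2\sigma^2m^3}n\Big)\le K_T\le\widetilde{\mathcal O}(\kappa mD)+\frac{H^2\sigma^2m^3}n,$$

where $\widetilde{\mathcal O}$ hides logarithms of $m,n,\kappa$ and $R/\sigma$. In particular, $K_T=\infty$ when $H=\infty$.

*Proof.* If (10) holds and $k\ge H^2\sigma^2m^3/n$, then $\Lambda\le1$, and Theorem 4.1 gives the upper bound.

For the lower bound, let $c$ be the constant in Theorem 4.2 and take $m>A/c$. Part (b) excludes the dominant rate whenever $\Lambda>A/c$. Part (c) excludes it whenever $k\le(m-1)D$, because $R\ge m\sigma$. ∎

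The network and the nonlinearity thus cause separate delays. The first is linear in depth and diameter. The second is cubic in depth and decreases with the number of agents.

## 5. Examples

### 5.1. Successive Regularized Regression

Suppose each model is regularized toward its predecessor:

$$f_j(x,\theta)=L_j(x)+\tfrac12\|x-\theta\|^2,$$

where $L_j$ is convex and smooth. Assumptions 1(i) and 1(ii) hold. For logistic loss with bounded features, Assumptions 1(iv) and 2 hold as well. Theorem 4.1 then gives error $\mathcal O(m\sigma^2/(nk))$ after the transient time of Theorem 4.3.

### 5.2. CDSA on a Quadratic Chain

Take $d=1$ and $f_{ij}(x,\theta)=\frac12(x+\theta)^2$, with additive noise of variance $\sigma_j^2$ at level $j$. Run CDSA at every level, with doubly stochastic weights and stepsizes $\alpha_k=\beta/(k+K)$, where $\beta>1/2$.

Let $U$ be the lower shift matrix and $\Sigma=\operatorname{diag}(\sigma_j^2)$. The vector of network averages satisfies

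$$\bar x(k+1)=\big(I-\alpha_k(I+U)\big)\bar x(k)-\alpha_k\bar\xi(k).$$

Put $P=(\beta-\frac12)I+\beta U$ and $V_k=n(k+K)\,\mathbb E\,\bar x(k)\bar x(k)^\top$. Then

$$V_{k+1}=V_k-\frac{PV_k+V_kP^\top-\beta^2\Sigma}{k+K}+\mathcal O(k^{-2})(1+\|V_k\|).$$

All eigenvalues of $P$ are positive, so $V_k\to\beta^2\int_0^\infty e^{-Pt}\Sigma e^{-P^\top t}dt$. Evaluating the last diagonal entry gives

$$\lim_{k\to\infty}nk\,\mathbb E\bar x_m(k)^2=\sum_{r=0}^{m-1}\sigma_{m-r}^2\binom{2r}r\frac{\beta^{2r+2}}{(2\beta-1)^{2r+1}}.\tag{14}$$

By $\binom{2r}r\ge4^r/(2\sqrt{r+1})$ and Bernoulli's inequality, the coefficient of $\sigma_{m-r}^2$ is at least $\sqrt{r+1}/8$. With equal variances, (14) is therefore at least $\sigma^2m^{3/2}/12$ for every such $\beta$. The optimal order is $\sigma^2m$.

For $m=2$, formula (14) contains the learning noise through the term $2\beta^4\sigma_1^2/(2\beta-1)^3$. The leading constant in [1, Theorem 4.1] has no such term and needs correction. The proof there applies a contraction toward $x_*$ to a gradient evaluated at $\bar\theta(k)$ rather than at $\theta_*$. None of the results above relies on that theorem.

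## 6. Conclusions

For nonexpansive chains of misspecified problems, the value of learning and optimizing simultaneously is governed by second-order smoothness. Without it, solving the problems in turn is minimax optimal up to an absolute constant. With it, a simultaneous method gains a factor equal to the depth, and no method can reach that gain substantially sooner.

The logarithmic gaps and the dependence of the network delay on $\kappa$ remain open. The lower bounds use high dimension, so better rates may be possible in fixed dimension. The algorithm has large constants, and a practical version would also be of interest.

## Appendix A. Proof of Lemma 3.1

**Time.** Summing a geometric series shows that the batch sizes total at most $4\sigma^2/(ns^2)+t_*$. Each network average takes at most $2D$ iterations. This proves (6). Different levels use independent seeds, so their outputs are independent.

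**Mean-squared error.** Drop the level index and put $x'=\bar T(\theta')$. The map $z\mapsto z-\gamma G(z,\vartheta)$ is $(1-\gamma)$-Lipschitz for every $\vartheta$. With Assumption 1(ii), this gives

$$\|z-\gamma G(z,\Pi_R\theta)-x'\|\le(1-\gamma)\|z-x'\|+\gamma\|\theta-\theta'\|.$$

The averaged gradient at step $t$ has variance at most $w_t/(2\gamma)$. By convexity of the square, $E_t=\mathbb E\|z(t)-x'\|^2-\|\theta-\theta'\|^2$ satisfies

$$E_{t+1}\le(1-\gamma)E_t+\gamma w_t/2 .$$

Strong convexity and Assumption 1(ii) imply that $T_j$ is nonexpansive. Hence

$$\|x'\|\le\|x_j^*\|+\|\Pi_R\theta'-x_{j-1}^*\|\le4R .$$

Since $w_0\ge16R^2$ and $w_{t+1}=(1-\gamma/2)w_t$, induction gives $E_t\le w_t$. At $t=t_*$ this is (7).

**Bias.** Suppose $1/R\le H<\infty$ and take $\theta'=\theta$. Expand $G(\cdot,\Pi_R\theta)$ at $x'$ using Assumption 1(iv). The quantity $\beta_t=\|\mathbb Ez(t)-x'\|$ then satisfies

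$$\beta_{t+1}\le(1-\gamma)\beta_t+\gamma Hw_t .$$

As $\beta_0\le4R\le2Hw_0$, induction gives $\beta_t\le2Hw_t$. The final bias is at most $2Hs^2$.

**Smoothness.** Let $P_x,P_\theta$ be the partial derivatives of $G$ at $(T(\theta),\theta)$, and put $h=T(\theta+w)-T(\theta)$. Then $\|h\|\le\|w\|$ and $\|P_x^{-1}\|\le1$. Assumption 1(iv) gives

$$\|h+P_x^{-1}P_\theta w\|\le\|P_xh+P_\theta w\|\le2H\|w\|^2 .$$

The Taylor remainder of $T\circ\Pi_R$ is therefore at most $(2H+C/R)\|w\|^2\le C_1H\|w\|^2$. This proves (2). Taking $s=u/\Gamma\le R$ gives (3). ∎

## Appendix B. Proof of Lemma 3.5

Choose a smooth $h$ with $h=0$ on $[0,1]$, $0\le h'\le1$, $h'=1$ on $[2,40]$, and $h'=0$ on $[41,\infty)$. Choose a smooth $\chi$ with $\chi=1$ on $[0,4]$, $\chi=0$ on $[40,\infty)$, and $|r\chi'(r)|\le1/2$. Such a $\chi$ exists because $\log10>2$.

In polar coordinates, define

$$\psi:(r,\varphi)\mapsto\big(r-\omega h(r),\ \varphi+\omega\chi(r)\big).$$

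This is rotation by $\omega$ on the unit disc. In orthonormal polar frames, its Jacobian is

$$\begin{pmatrix}a_1&0\\a_3&a_2\end{pmatrix},\qquad a_1=1-\omega h',\quad a_2=1-\frac{\omega h}r,\quad a_3=\omega(r-\omega h)\chi' .$$

Here $a_1,a_2\in[0,1]$. Such a matrix has norm at most one whenever $a_3^2\le(1-a_1^2)(1-a_2^2)$.

Outside $[4,40]$ we have $a_3=0$. On $[4,40]$ we have $1-a_1^2\ge\omega$ and $1-a_2^2\ge\omega/2$, while $a_3^2\le\omega^2/4$. So $\psi$ is nonexpansive.

Finally, $\psi(w)-w$ is jointly smooth in $(\omega,w)$ and vanishes when $\omega=0$ or $w=0$. For $\|w\|\ge41$ it equals $-\omega h(41)w/\|w\|$. The two remaining bounds follow from this formula and compactness. ∎

## Appendix C. Proof of Theorem 4.2(c)

Choose two agents at distance $D$, and let them own the odd and even levels respectively. Draw independent uniform basis vectors $\mathbf e_1,\dots,\mathbf e_m$ from disjoint groups of $d'$ coordinates. With $\rho=R+C/H$, set

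$$T_1(\theta)=R\mathbf e_1,\qquad T_j(\theta)=\langle\Pi_\rho\theta,\mathbf e_{j-1}\rangle\mathbf e_j\quad(j\ge2),$$

$$f_{ij}(x,\theta)=\tfrac12\|x\|^2-n\,\mathbf 1_{\{i\text{ owns }j\}}\langle x,T_j(\theta)\rangle .$$

Assumption 1 holds, and $x_j^*=R\mathbf e_j$.

The oracle is exact except when $j\ge2$ and $|\langle\Pi_\rho\theta,\mathbf e_{j-1}\rangle|\le\delta$. In that case it multiplies the coupling term by $B/p'$, with $B$ and $p'$ as in Step 3. It is unbiased and has variance at most $n^2\delta^2/p'$. This is at most $\sigma^2$ for a sufficiently small $\delta\le R/2$.

Consider a simulated run that omits the coupling term of level $j$ during the iterations $t\le(j-1)D$. Up to iteration $(j-1)D$, the vector $\mathbf e_{j-1}$ enters this run only at the owner of level $j-1$, and no earlier than iteration $(j-2)D+1$. Information travels one edge per iteration. The level-$j$ queries made by the owner of level $j$ at times $t\le(j-1)D$ are therefore independent of $\mathbf e_{j-1}$. If $k\le(m-1)D$, all simulated outputs are independent of $\mathbf e_m$.

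Apply the coordinate bound and union bound of Step 5 with $d'$ large. With probability at least $0.9$, the two runs coincide and $|\langle\Pi_\rho\hat x_i,\mathbf e_m\rangle|\le\delta$ for every $i$. On this event, $\|\hat x_i-x_m^*\|\ge R/2$. Averaging over the basis vectors completes the proof. ∎
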